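\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{When does the queue length determine the renewal input\\ of a batch queue with negative arrivals?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We consider the $GI^X/M/1$ queue with negative customers and disasters, and ask what its steady-state distribution reveals about the inter-arrival distribution. The batch-size distribution and the combined rate of services and negative customers are known. When disasters occur, the pre-arrival distribution determines every inter-arrival distribution, together with the disaster rate, if and only if the batch-size generating function is not rational. With or without disasters, the same condition decides whether Poisson input is the only stable renewal input that sees time averages. When the largest batch size is $b$, we measure how far the inter-arrival distribution can be moved without changing the steady state. For positive continuous densities $a$ with $\sqrt t\,a(t)$ bounded and at most exponential decay, the Kolmogorov distance has exact order $b^{-1/2}$, and we find the sharp constant when the decay is slower than exponential. We also characterize identifiability in the absence of disasters, and show by an explicit example that the arbitrary-epoch distribution can fail to detect disasters even when the pre-arrival distribution detects them.

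\smallskip
\noindent\textbf{Keywords:} Anti-PASTA, Batch arrival, Disasters, Identifiability, Negative customers, Renewal process

\section{Introduction}\label{sec1}
Negative arrivals, introduced by Gelenbe \cite{gelenbe}, remove customers from a queue, either one at a time (negative customers) or all at once (disasters). Yang and Chae \cite{yang} brought them into the $GI/M/1$ queue. Gupta, Kumar and Barbhuiya \cite{gkb} allowed batches of size at most $b$, and expressed the distributions at pre-arrival and arbitrary epochs through the $b$ roots of a characteristic equation. Their formulae involve the inter-arrival distribution only through these roots and its mean. Thus the bound on the batch size, adopted there for convenience, makes the queue forget nearly everything about its input. It is natural to ask how much is forgotten, and whether the loss persists when the batches are unbounded.

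Inverse and characterization problems for queues were studied by Riedel \cite{riedel} and by Kalashnikov and Rachev \cite{kr}, among others; the statistical literature is surveyed by Asanjarani et al.\ \cite{survey}. Kwa\'snicki \cite{kw}, settling a conjecture of Chaumont and Doney \cite{cd}, proved that a random walk which can move upwards is determined by the distributions of its running maxima at all times. For a queue, this amounts to knowing the whole transient behaviour, whereas we are given a single steady-state distribution.

A related line of work concerns the converse of the PASTA property (Wolff \cite{wolff82}). K\"onig et al.\ \cite{kms} gave sufficient conditions under which equality of time-stationary and customer-stationary characteristics forces Poisson input; see also K\"onig and Schmidt \cite{ks} and Miyazawa and Wolff \cite{mw}. The converses of Green and Melamed \cite{gm} and Wolff \cite{wolff90} concern Markov chains, and the queue length under general renewal input is not one. To our knowledge, no necessary and sufficient condition on the batch sizes has been given for either problem, and the ambiguity left by bounded batches has not been measured.

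Suppose that the batch-size generating function $G$ and the combined rate $\nu$ of services and negative customers are known, and let $\delta$ be the disaster rate. We show that for $\delta>0$ the pre-arrival distribution identifies every input exactly when $G$ is not rational (Theorems \ref{t1} and \ref{t2}). For example, zero-truncated Poisson batches identify the input and geometric batches do not. In stable systems the converse of PASTA obeys the same criterion for all $\delta\ge0$ (Corollary \ref{c1}).

Our main quantitative result is Theorem \ref{t3}. Let the inter-arrival density $a$ be positive and continuous, decay more slowly than every exponential, and have $\sqrt t\,a(t)$ bounded. If the largest batch size is $b$, the greatest Kolmogorov distance to an input with the same steady state is asymptotic to
\[
\frac{\pi\,\sup_{t>0}\sqrt t\,a(t)}{\sqrt{2(\nu+\delta)\,b}}\qquad(b\to\infty),
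\]
uniformly over the batch-size distributions for which the system is stable. For exponentially decaying densities, including Poisson input, we obtain the exact order with two explicit but unequal constants.

Several tools come from elsewhere. The continuation step in Theorem \ref{t1} is the one used in \cite[Lemma 4]{kw}. Our criterion for $\delta=0$ is an analogue of the description of non-cyclic vectors of the backward shift by Douglas et al.\ \cite{dss}. Blaschke products as a measure of approximation by exponentials go back to M\"untz--Jackson theory (Newman \cite{newman}), and we use the Beurling--Selberg functions (Vaaler \cite{vaaler}).

Section \ref{sec2} fixes the model and Section \ref{sec3} contains the main results. Poisson input and the queue without disasters are treated in Section \ref{sec4}. Section \ref{sec5} gives the example of undetected disasters, and Section \ref{sec6} concludes. Theorem \ref{t3} is proved in the Appendix.

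\section{Model description}\label{sec2}
Batches arrive according to a renewal process. The inter-arrival time $T$ has distribution $A$ on $(0,\infty)$, finite mean $1/\lambda$ and Laplace--Stieltjes transform $A^*$. A star denotes the Laplace transform of other measures and functions as well. The batch size $X\ge1$ has probabilities $g_i$, generating function $G$ and mean $\bar g\le\infty$. In contrast to \cite{gkb}, it need not be bounded.

There is one server, with exponential service times of rate $\mu$, and an infinite buffer. Negative customers arrive in a Poisson stream of rate $\eta$ and remove the customer in service. Disasters arrive in a Poisson stream of rate $\delta\ge0$ and empty the system. All these elements are independent. The queue length depends on $\mu$ and $\eta$ only through $\nu=\mu+\eta>0$, which fixes the unit of time. Throughout, systems that are compared have the same $G$ and $\nu$.

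We call $(\delta,A)$ \emph{admissible} if $\delta>0$, or if $\delta=0$ and $\lambda\bar g<\nu$. For such a pair, $p_n^-$ is the steady-state probability that an arriving batch finds $n$ customers, and $p_n$ is the long-run fraction of time with $n$ customers. Put
\[
P(z)=\sum_{n\ge0}p_n^-z^n,\qquad \Pi(z)=\sum_{n\ge0}p_nz^n .
\]
Quantities belonging to a second admissible pair carry a tilde.

\section{The steady-state analysis}\label{sec3}
We write
\[
w=1/z,\qquad u=\nu(1-w),\qquad K(w)=A^*(\delta+u),
\]
and let $\W$ be the algebra of power series in $w$ with absolutely summable coefficients. The coefficient of $w^j$ in $K$ is the probability of $j$ potential departures and no disaster during an inter-arrival time. Hence $K\in\W$. Identities involving both $z$ and $w$ are understood on $|z|=1$.

\begin{lemma}\label{l1}
Among power series in $z$ with absolutely summable coefficients and value $1$ at $z=1$, the series $P$ is the only one for which
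\begin{equation}\label{wh}
\Psi:=P\,(1-KG)\in\W .
\end{equation}
Given $P$ and $\lambda$, the series $\Pi$ is the only one for which
\begin{equation}\label{lc}
\lambda P\,(1-G)=\delta(1-\Pi)+u\,(\Pi(0)-\Pi).
\end{equation}
\end{lemma}

\begin{proof}
The pre-arrival chain satisfies $N_{k+1}=\max(N_k+Y_k,0)$. Here $Y_k$ is the batch size minus the number of potential departures, or $-\infty$ if a disaster occurs. The random walk with steps $Y_k$ tends to $-\infty$. So, from every initial state, the law of $N_k$ tends to the law of the supremum of this walk, which is therefore $(p_n^-)$.

Relation \eqref{wh} expresses the balance equations for $n\ge1$, and the equation for $n=0$ follows by summation. By dominated convergence, an absolutely summable invariant vector with sum $1$ equals $(p^-_n)$.

Let $f_n(t)$ be the probability of $n$ customers at time $t$ after a steady-state arrival, further arrivals being suppressed. For $n\ge1$ we have $f_n'=-(\nu+\delta)f_n+\nu f_{n+1}$, $\E f_n(T)=p_n^-$ and $p_n=\lambda\E\int_0^Tf_n(t)\,dt$. Hence
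\[
(\nu+\delta)p_n-\nu p_{n+1}=\lambda\Big(\sum_{i=1}^n g_ip^-_{n-i}-p_n^-\Big),\qquad n\ge1 .
\]
This is the equality of the coefficients of positive powers of $z$ in \eqref{lc}. Neither side of \eqref{lc} has negative powers, and both vanish at $z=1$, so \eqref{lc} holds. The difference $(d_n)$ of two solutions is summable, has sum $0$ and satisfies $\nu d_{n+1}=(\nu+\delta)d_n$ for $n\ge1$. It therefore vanishes.
\end{proof}

For a common value of $\delta$, Lemma \ref{l1} shows that $\Pi=\tilde\Pi$ if and only if $P=\tilde P$ and $\lambda=\tilde\lambda$. In that case we call $A$ and $\tilde A$ \emph{equivalent}.

\subsection{Identification at pre-arrival epochs}

\begin{theorem}\label{t1}
Let $G$ be non-rational and $(\delta,A)$ admissible. Suppose that $\delta>0$, or that $A$ has finite moments of all orders and is determined by them. Then no other admissible pair has the same pre-arrival distribution.
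\end{theorem}

\begin{proof}
Let $(\tilde\delta,\tilde A)\ne(\delta,A)$ have $\tilde P=P$, and put $F=K-\tilde K$. Then $F\not\equiv0$. Otherwise $e^{-\delta t}A(dt)=e^{-\tilde\delta t}\tilde A(dt)$, and since $A$ and $\tilde A$ are probability measures on $(0,\infty)$, the two pairs would coincide. From \eqref{wh},
\begin{equation}\label{two}
FP=K\tilde\Psi-\tilde K\Psi\in\W,\qquad FPG=\tilde\Psi-\Psi\in\W .
\end{equation}
Let $H$ stand for $P$ or $PG$. The function $F$ is bounded and analytic in $\re w<1$. By \eqref{two} and Morera's theorem, $F(w)H(1/w)$ continues from $\{|w|>1,\ \re w<1\}$ to a bounded analytic function in $\re w<1$. Consequently $H(1/w)$ is meromorphic on the Riemann sphere minus the point $1$. It is bounded by $1$ in $|w|\ge1$, and by a constant times $1/|F|$ in $|w|<1$.

We claim that for some $c>0$ and $n\ge0$,
\begin{equation}\label{order}
|F(w)|\ge c\,|1-w|^n\qquad\text{for all $w$ near $1$ with $|w|<1$.}
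\end{equation}
Then $w=1$ is at worst a pole of $H(1/w)$. So $P$ and $PG$ are rational, and hence so is $G$, a contradiction.

If $\delta,\tilde\delta>0$, then $F$ is analytic at $1$. If exactly one of them is zero, then $F(1)\neq0$. In both cases \eqref{order} holds.

Let $\delta=\tilde\delta=0$. By hypothesis there is a least $n\ge1$ with $\E\tilde T^n\ne\E T^n$, where $\E\tilde T^n$ may be infinite. Taylor's formula gives
\[
F=\frac{(-u)^n}{n!}\Big\{\E\big[T^n\psi_n(uT)\big]-\E\big[\tilde T^n\psi_n(u\tilde T)\big]\Big\},\qquad
\psi_n(v)=n\int_0^1(1-x)^{n-1}e^{-vx}dx .
\]
Let $u\to0$ with $\re u>0$. If $\E\tilde T^n<\infty$, the expression in braces tends to a non-zero limit. If $\E\tilde T^n=\infty$, then $n\ge2$. In this case $\re\psi_n(v)\ge0$ for $\re v\ge0$, by P\'olya's criterion applied to the convex decreasing function $(1-x)_+^{n-1}e^{-x\re v}$. By Fatou's lemma, the real part of the expression in braces tends to $-\infty$. This proves \eqref{order}.
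\end{proof}

Now let $G$ be rational of degree $d$, and write $G(1/w)=V_1(w)/V_0(w)$ in lowest terms. As $G$ is bounded in the unit disc, $V_0$ has degree $d$ and all its zeros lie in $|w|<1$. The characteristic equation (c.e.) is
\begin{equation}\label{ce}
V_0(w)-A^*(\delta+\nu(1-w))\,V_1(w)=0 .
\end{equation}
If the largest batch size is $b$, then $V_0=w^b$ and \eqref{ce} is the c.e.\ of \cite{gkb}.

On $|w|=r$, with $r<1$ close to $1$, we have $|KV_1/V_0|\le K(r)G(1/r)<1$. This follows from $K(1)<1$ when $\delta>0$, and from $\nu/\lambda>\bar g$ when $\delta=0$. By Rouch\'e's theorem, \eqref{ce} has exactly $d$ roots $r_1,\dots,r_d$ in $|w|<1$, counted with multiplicity. Put
\[
s_j=\delta+\nu(1-r_j).
\]
The next statement is a short consequence of the classical factorization in the rational case (see Bayer \cite{bayer}).

\begin{theorem}\label{t2}
Let $G$ be rational of degree $d$ and $(\delta,A)$ admissible. Then $\tilde A$ is equivalent to $A$ if and only if it has the same mean and $A^*-\tilde A^*$ vanishes at $s_1,\dots,s_d$, with multiplicities. If the support of $A$ has at least $d+3$ points, there are infinitely many such $\tilde A$.
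\end{theorem}

\begin{proof}
Let $R(w)=\prod_j(w-r_j)$. An element of $\W$ is divisible by $R$ in $\W$ exactly when it vanishes at the $r_j$ with multiplicities. By Lemma \ref{l1}, $P(1/w)$ is therefore a constant multiple of $V_0/R$, and $\tilde P=P$ exactly when $R$ divides $V_0-\tilde KV_1$. Since $V_0$ and $V_1$ are coprime, \eqref{ce} gives $V_1(r_j)\ne0$. So the condition is that $R$ divides $K-\tilde K$.

For the last assertion take $\tilde A=(1+h)A$ with $h$ real and $|h|\le1$. The non-real $s_j$ occur in conjugate pairs. Thus the mass, the mean and the zeros impose $d+2$ real homogeneous linear conditions on $h$, while the bounded functions modulo $A$-null sets have dimension at least $d+3$.
\end{proof}

\subsection{The ambiguity left by bounded batches}
Let the largest batch size be $b$. The preceding proof gives $P(z)=\prod_{j=1}^b(1-r_j)/(1-r_jz)$, so that $\sum_j r_j=p_1^-/p_0^-$. The walk in Lemma \ref{l1} has supremum $1$ only if it visits $1$ and never goes higher afterwards. By the strong Markov property, $p_1^-\le p_0^-$. Hence, whatever the batch-size probabilities,
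\begin{equation}\label{roots}
\re s_j>0,\qquad |s_j|\le2\nu+\delta,\qquad 0\le(\nu+\delta)b-\sum_{j=1}^bs_j\le\nu .
\end{equation}
We measure the ambiguity by
\[
\Delta(G)=\sup\Big\{\sup_{t}|A(t)-\tilde A(t)|:\ \tilde A\text{ is equivalent to }A\Big\}.
\]

\begin{theorem}\label{t3}
Fix $\nu>0$, $\delta\ge0$ and a distribution $A$ with finite mean and a density $a$ such that $m=\sup_{t>0}\sqrt t\,a(t)<\infty$. The following bounds hold as $b\to\infty$, uniformly over all $G$ with largest batch size $b$ for which $(\delta,A)$ is admissible.
\begin{enumerate}
\item[(i)] We have
\[
\sqrt b\,\Delta(G)\le\frac{\pi m}{\sqrt{2(\nu+\delta)}}+o(1).
\]
\item[(ii)] If $a$ is positive and continuous on $(0,\infty)$ and $\gamma=\limsup_{t\to\infty}t^{-1}\log(1/a(t))$ is finite, then
\[
\sqrt b\,\Delta(G)\ge\frac{\pi m}{\sqrt{2(\nu+\delta+\gamma)}}-o(1).
\]
\end{enumerate}
\end{theorem}

The proof, given in the Appendix, uses nothing about the queue beyond Theorem \ref{t2} and \eqref{roots}. The two constants agree when $\gamma=0$, as for lognormal inter-arrival times. For exponential, Erlang and hyperexponential times the theorem gives the exact order $b^{-1/2}$. No smoothness is required of the competing distribution $\tilde A$.

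\subsection{Identification at arbitrary epochs}
When $\delta$ is known, $\Pi$ determines $P$, and the preceding results apply. When $\delta$ is unknown, a second obstruction appears. Call $G$ \emph{quadratic} if $c_2G^2+c_1G+c_0=0$ on $|z|=1$ for some $c_0,c_1,c_2\in\W$, not all zero.

\begin{theorem}\label{t4}
If $G$ is not quadratic, then different admissible pairs $(\delta,A)$ have different arbitrary-epoch distributions.
\end{theorem}

\begin{proof}
Let two different pairs have the same $\Pi$. If $\delta=\tilde\delta$, then $P=\tilde P$, and \eqref{two} gives a non-trivial linear equation for $G$ over $\W$.

Otherwise put $s=\delta+u$ and $\tilde s=\tilde\delta+u$. The right side of \eqref{lc} equals $s(1-\Pi)-(1-p_0)u$. Eliminating $\Pi$ between the two systems gives
\[
(1-G)(\lambda\tilde sP-\tilde\lambda s\tilde P)=(1-p_0)(\delta-\tilde\delta)u .
\]
By \eqref{wh}, it follows that $y=G$ solves
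\[
(1-y)\big[\lambda\tilde s\Psi(1-\tilde Ky)-\tilde\lambda s\tilde\Psi(1-Ky)\big]
=(1-p_0)(\delta-\tilde\delta)\,u\,(1-Ky)(1-\tilde Ky).
\]
This equation has degree at most two and coefficients in $\W$. It is non-trivial because it fails at $y=1$; here we use $p_0<1$.
\end{proof}

If $G$ is analytic beyond the unit circle, a quadratic relation persists under analytic continuation in $|z|>1$, and its coefficients are analytic at $z=\infty$. So $G$ has at most two branches there, of polynomial growth. The zero-truncated Poisson and logarithmic distributions are therefore not quadratic, and Theorem \ref{t4} applies to them. Section \ref{sec5} shows that ``not quadratic'' cannot be weakened to ``not rational''.

\section{Special cases}\label{sec4}

\paragraph{Case 1: Poisson input.} The equality $p_n^-=p_n$ serves as a numerical check in \cite{gkb}. We can now say when it characterizes the Poisson process.

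\begin{corollary}\label{c1}
Fix $\lambda>0$ and $\delta\ge0$, with $\lambda\bar g<\nu$ if $\delta=0$. The exponential distribution is the only $A$ of mean $1/\lambda$ with $p_n^-=p_n$ for all $n$ if and only if $G$ is not rational. If the largest batch size is $b$, the supremum $\Delta$ of the Kolmogorov distances between such an $A$ and the exponential distribution satisfies, as $b\to\infty$,
\[
\frac\pi2\sqrt{\frac{\lambda}{e(\nu+\delta+\lambda)}}-o(1)\ \le\ \sqrt b\,\Delta\ \le\ \frac\pi2\sqrt{\frac{\lambda}{e(\nu+\delta)}}+o(1).
\]
\end{corollary}

\begin{proof}
If $P=\Pi$, then \eqref{lc} reads
\[
P\Big(1-\frac{\lambda}{\lambda+\delta+u}\,G\Big)=\frac{\delta+p_0u}{\lambda+\delta+u}\in\W .
\]
By Lemma \ref{l1}, $A$ is equivalent to the exponential distribution. Conversely, such an equivalence gives $P=\Pi$ by PASTA. Now apply Theorems \ref{t1}--\ref{t3} to the exponential distribution. It is determined by its moments, and it has $m=\sqrt{\lambda/(2e)}$ and $\gamma=\lambda$.
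\end{proof}

\paragraph{Case 2: No disasters.} Let $\delta=0$ be known and $\bar g<\infty$. This includes the classical $GI^X/M/1$ queue. Theorem \ref{t1} covers the inputs that are determined by their moments. For arbitrary inputs the criterion changes. Choose the unit of time so that $\nu=1$, and put
\[
\Gamma(u)=G\Big(\frac1{1-u}\Big),\qquad |u-1|\ge1 .
\]

\begin{theorem}\label{t5}
For $\delta=0$, $\nu=1$ and $\bar g<\infty$, the following are equivalent.
\begin{enumerate}
\item[(a)] Two different admissible inputs have the same pre-arrival distribution.
\item[(b)] Two different admissible inputs have the same distributions at both epochs.
\item[(c)] $\Gamma$ continues to $\re u>0$ as a quotient of two bounded analytic functions.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Under (a), the continuations of $FPG$ and $FP$ obtained from \eqref{two} give (c).

Assume (c). The poles $u_j$ of $\Gamma$, repeated according to multiplicity, lie in $|u-1|<1$ and are symmetric about the real axis. They satisfy the Blaschke condition $\sum_j\re u_j<\infty$. Let $B(u)=\prod_j(u-u_j)/(u+\bar u_j)$.

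The analytic function $B\Gamma$ belongs to the Nevanlinna class of the half-plane. Thus $\log^+|B\Gamma|$ is majorized by the Poisson integral of its weak boundary limit, which is a measure (see \cite[Chapter II, Section 5]{garnett}). Since $|B\Gamma|\le1$ outside the disc $|u-1|<1$, this measure is concentrated at $0$. So for some $\alpha\ge0$ the function $\Theta=e^{-\alpha/u}B$ satisfies $|\Theta|\le1$ and $|\Theta\Gamma|\le1$ in $\re u>0$.

At $u=i\xi\ne0$ we have $|\Theta|=1$ and
\[
\frac{\Theta'}{\Theta}=\frac{\alpha}{u^2}+\sum_j\frac{2\re u_j}{(u-u_j)(u+\bar u_j)},\qquad |u-u_j|=|u+\bar u_j|\ge\sqrt{1+\xi^2}-1 .
\]
Hence $\Theta'=O(1+\xi^{-4})$ and $\Theta''=O(1+\xi^{-8})$. By the Paley--Wiener theorem there are non-zero real functions $\sigma,\tau\in L^2(0,\infty)$ with
\[
\sigma^*(u)=\frac{u^9}{(1+u)^{10}}\,\Theta(u),\qquad \tau^*=\sigma^*\Gamma .
\]
On the imaginary axis, $\sigma^*$ is twice continuously differentiable with derivatives in $L^2$. So $(1+t^2)\sigma\in L^2$, and therefore $(1+t)\sigma\in L^1$. On the same axis $\Gamma(u)=\E e^{uZ}$, where $Z$ is a sum of $X$ unit exponential variables. Thus $\tau(t)=\E\sigma(t+Z)$, and $(1+t)\tau\in L^1$ too. Both transforms are $O(u^9)$ at $0$, so $\sigma$ and $\tau$ have integral zero and first moment zero.

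Multiply $\sigma$ and $\tau$ by a common constant so that $\|\sigma\|_1+\|\tau\|_1=1/2$. Let $a_1$ be an exponential density with mean greater than $2\bar g$, and define
\[
a=\sum_{k\ge0}|\tau|^{*k}*\big(|\sigma|+\tfrac12a_1\big),\qquad \tilde a=a+\sigma-\tau*a ,
\]
where $|\tau|^{*k}$ is the $k$-fold convolution. Then $a$ is a probability density with finite mean greater than $\bar g$. Since $a\ge|\sigma|+|\tau|*a$, the function $\tilde a$ is a probability density with the same mean. Finally,
\[
1-\tilde KG=(1-KG)\,(1-\tau^*(u)),\qquad \tau^*(1-w)\in\W .
\]
This gives $\tilde a\ne a$ and, by Lemma \ref{l1}, $\tilde P=P$. Hence (b) holds.
\end{proof}

\paragraph{Case 3: Mixed geometric batches.} Let $\nu=1$ and $\kappa>0$. With probability $2^{-j}$, $j\ge1$, let the batch size be geometric with parameter $x_j=j^{-\kappa}$. Then
\[
\Gamma(u)=\sum_{j\ge1}2^{-j}\frac{x_j}{x_j-u}.
\]
Condition (c) requires $\sum_jx_j<\infty$. This is also sufficient, since then $|B\Gamma|\le\sum_j2^{-j}x_j/|u+x_j|\le1$. So without disasters the pre-arrival distribution identifies every admissible input exactly when $\kappa\le1$. With disasters at any positive rate, however small, it does so for every $\kappa$, by Theorem \ref{t1}.

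\section{Numerical observation}\label{sec5}
We exhibit a queue without disasters and a queue with disasters which have the same non-rational $G$ and exactly the same arbitrary-epoch distribution. Take $\nu=4$ and
\[
y=G(z)=\frac{2-\sqrt{4-3z^2}}{z}=\frac34z+\frac9{64}z^3+\cdots .
\]
This is the generating function of a first passage time of a simple random walk, with $\bar g=2$. It satisfies $y+3/y=4w$, so that $u=4-y-3/y$. For $\delta\in\{0,\,3/64\}$ define
\[
h(u)=\tfrac58(2u+1)+\tfrac53\delta(u+1),\qquad A^*(\delta+u)=\frac{h(u)}{(u+\delta)(u+2)+h(u)} .
\]
The zero of $h$ lies in $(-2,-\delta)$. The denominator is negative there and positive at $u=-\delta$. Hence $A^*$ has two negative poles separated by its zero, and $A$ is hyperexponential. Its rate $\lambda=h(-\delta)/(2-\delta)$ is $5/16$ for $\delta=0$ and $21/64$ for $\delta=3/64$. Both pairs are admissible, and both satisfy $\lambda=5/16+\delta/3$.

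With $J(y)=3(3-y)(6-y)+8\delta(5-y)$, we claim that
\begin{equation}\label{ex}
P=\frac{J(y)}{32\lambda(2-y)(4-y)},\qquad \Pi=\frac{3(3-y)^2}{4(2-y)(4-y)} .
\end{equation}
Both expressions have absolutely summable coefficients in $z$ and equal $1$ at $z=1$. Expansion shows that
\[
(u+\delta)(u+2)+h(u)(1-y)=\tfrac1{24}(2-y)(4-y)\,J(3/y).
\]
So $P(1-KG)$ is a constant times $J(y)J(3/y)/\{(u+\delta)(u+2)+h(u)\}$. The numerator is a polynomial in $y+3/y=4w$, and the denominator has no zero in $|w|\le1$. This gives \eqref{wh}. Relation \eqref{lc} follows from
\[
1-\Pi=\frac{(1-y)(5-y)}{4(2-y)(4-y)},\qquad \Pi(0)-\Pi=\frac{-3y(6-y)}{32(2-y)(4-y)},\qquad u=-\frac{(1-y)(3-y)}y .
\]
Lemma \ref{l1} now proves \eqref{ex}.

The function $\Pi$ is the same for the two values of $\delta$. The pre-arrival distributions differ, as Theorem \ref{t1} requires. Table \ref{tab} lists the first coefficients.

\begin{table}[h]
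\centering
\caption{Two systems with the same arbitrary-epoch distribution}\label{tab}
\smallskip
\begin{tabular}{|c|cc|cc|}
\hline
&\multicolumn{2}{c|}{$\delta=0$}&\multicolumn{2}{c|}{$\delta=3/64$}\\
$n$&$p_n^-$&$p_n$&$p_n^-$&$p_n$\\ \hline
0&0.67500&0.84375&0.66518&0.84375\\
1&0.12656&0.05273&0.12974&0.05273\\
2&0.04482&0.02307&0.04630&0.02307\\
3&0.04005&0.01916&0.04125&0.01916\\
4&0.02283&0.01224&0.02362&0.01224\\ \hline
Mean&$19/15$&$2/3$&$55/42$&$2/3$\\ \hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec6}
With disasters present and $G$ and $\nu$ known, the pre-arrival distribution loses information about the input precisely when $G$ is rational, which is the case that can be solved through finitely many characteristic roots. For bounded batches, under the assumptions of Theorem \ref{t3}, the loss has order $b^{-1/2}$.

Three questions remain open. We have not found the exact constant in Theorem \ref{t3} when $\gamma>0$. We have not decided which quadratic $G$ actually conceal the disaster rate at arbitrary epochs. Finally, our results concern exactly known distributions, and give no rates for estimation from data.

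\section{Appendix: proof of Theorem \ref{t3}}
All constants and error terms below are uniform in $G$ and $\tilde A$. Consider a finite list of points $\zeta_j$, closed under conjugation, with $\re\zeta_j>0$ and $|\zeta_j|\le\rho$. Put
\[
B(s)=\prod_j\frac{s-\zeta_j}{s+\bar\zeta_j}=\prod_j\frac{s-\zeta_j}{s+\zeta_j},\qquad\beta=2\sum_j\zeta_j>0 .
\]
Since $|s-\zeta|^2/|s+\bar\zeta|^2=1-4\re s\re\zeta/|s+\bar\zeta|^2$, we have
\begin{equation}\label{bl}
|B(s)|\le\exp\Big(-\frac{\beta\re s}{(|s|+\rho)^2}\Big),\qquad\re s>0 .
\end{equation}
The idea is that zeros of the Laplace transform at the $\zeta_j$ control the distribution of $\sqrt T$ up to the frequency $2\sqrt\beta$.

\begin{proof}[Proof of (i)]
Take $\zeta_j=s_j$. By \eqref{roots}, $\rho$ is fixed and $\beta=2(\nu+\delta)b+O(1)$. Let $\tilde A$ be equivalent to $A$, and put $\sigma=A-\tilde A$. By Theorem \ref{t2} and the Schwarz lemma, $|\sigma^*|\le2|B|$ in $\re s>0$. Fix $\epsilon\in(0,1)$ and set
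\[
M=2\sqrt{(1-\epsilon)\beta},\qquad x=b^{-2/3},\qquad\ell=b^{3/4},\qquad
\phi(\xi)=\int e^{-xt}\cos(\xi\sqrt t)\,\sigma(dt).
\]

\emph{Step 1: $\phi$ is negligible on $[-M,M]$.} Let $\mathcal C$ be the circle with diameter $[x/2,\,x+\ell]$. Expanding the cosine and applying Cauchy's formula to the derivatives of $\sigma^*$ at $x$ gives
\[
\phi(\xi)=\frac1{2\pi i}\oint_{\mathcal C}\sigma^*(s)\,\Omega\Big(\frac{\xi^2}{s-x}\Big)\frac{ds}{s-x},
\]
where
\[
\Omega(v)=\sum_{k\ge0}\frac{k!\,v^k}{(2k)!}=1+\frac v2\int_0^1e^{v(1-r^2)/4}\,dr .
\]
On $\mathcal C$ we have $\re s\ge x/2$ and $|s|^2\le(\ell+3x/2)\re s$. Therefore
\[
(|s|+\rho)^2\le\big(\sqrt{\ell+3x/2}+\rho\sqrt{2/x}\big)^2\re s=(1+o(1))\,\ell\re s ,
\]
and \eqref{bl} gives $|\sigma^*|\le2e^{-(1-o(1))\beta/\ell}$ on $\mathcal C$.

The circle $\mathcal C$ does not meet the open disc with diameter $[x,x+\ell]$. Hence $\re\,(s-x)^{-1}\le1/\ell$ on $\mathcal C$, and also $|s-x|\ge x/2$. For real $|\xi|\le M$, the factor $\Omega$ is thus at most $1+(M^2/x)e^{(1-\epsilon)\beta/\ell}$ in modulus. Since $\beta/\ell$ has order $b^{1/4}$,
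\begin{equation}\label{small}
\sup_{|\xi|\le M}|\phi(\xi)|=O(b^{-N})\qquad\text{for every }N .
\end{equation}

\emph{Step 2: passage to distribution functions.} We use Selberg's functions \cite{vaaler}. For $y>0$ there are even, continuous, integrable functions $S^-\le\mathbf 1_{[-y,y]}\le S^+$ such that $\int S^\pm(v)e^{-i\xi v}dv=0$ for $|\xi|\ge M$ and
\[
\int_{\mathbb R}|S^\pm-\mathbf 1_{[-y,y]}|=2\pi/M .
\]
Let $y\le\sqrt b$. The Fourier transforms of $S^\pm$ are bounded by $2y+2\pi/M$. So Fourier inversion and \eqref{small} give
\[
\int S^\pm(\sqrt t)\,e^{-xt}\sigma(dt)=O(1/b).
\]
The density $2v\,a(v^2)$ of $\sqrt T$ is at most $2m$. By evenness,
\[
\int|S^\pm(\sqrt t)-\mathbf 1_{[0,y^2]}(t)|\,A(dt)\le2\pi m/M .
\]
Bounding the indicator by $S^-$ and $S^+$ under the positive measure $e^{-xt}\tilde A(dt)$, we obtain
\[
\Big|\int_{[0,y^2]}e^{-xt}\sigma(dt)\Big|\le\frac{2\pi m}M+O(1/b).
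\]
Both distributions have mean $1/\lambda$, so removing the factor $e^{-xt}$ costs at most $2x/\lambda=o(b^{-1/2})$. For $t>b$, Markov's inequality gives $|A(t)-\tilde A(t)|\le1/(\lambda b)$. Therefore
\[
\Delta(G)\le\frac{\pi m}{\sqrt{(1-\epsilon)\beta}}+o(b^{-1/2}).
\]
As $\epsilon$ is arbitrary, (i) follows.
\end{proof}

\begin{proof}[Proof of (ii)]
We gather the mass of $A$ near a suitable point into narrow peaks, equally spaced in $\sqrt t$, while keeping the conditions of Theorem \ref{t2} exactly.

\emph{Step 1: choices that do not depend on $b$.} Fix $0<\epsilon<\min(m,1/2)$ and put $\omega=\gamma+3\epsilon$; note that $\gamma\ge0$. Choose $t_0,t_*>0$ such that $a_0(t)=a(t+t_0)$ satisfies $\sqrt{t_*}\,a_0(t_*)\ge m-\epsilon$. For some $c_0>0$,
\begin{equation}\label{floor}
a_0(t)\ge c_0e^{-(\gamma+\epsilon)t},\qquad t\ge0 .
\end{equation}
Choose $n$ so large that the Fej\'er kernel
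\[
\Phi(\theta)=1+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\cos k\theta,\qquad0\le\Phi\le n,
\]
has $\int_{-\epsilon}^{\epsilon}(\Phi-1)\,d\theta\ge2\pi-3\epsilon$.

Let $\chi$ be continuous with compact support in $(0,\infty)$, with $0\le\chi\le1-\epsilon=\chi(t_*)$. Polynomial multiples of $e^{-\epsilon t}$ are dense in $C_0[0,\infty)$. Approximate $\chi a_0e^{(\gamma+2\epsilon)t}/\sqrt t$ uniformly by $Q(t)e^{-\epsilon t}$, with $Q$ a real polynomial. Since $\sqrt t\,e^{-\epsilon t}$ is bounded, \eqref{floor} allows us to arrange that
\begin{equation}\label{env}
\psi(t)=\sqrt t\,Q(t)e^{-\omega t}\quad\text{satisfies}\quad|\psi-\chi a_0|\le\frac{\epsilon}{2n}\,a_0 .
\end{equation}

\emph{Step 2: oscillations with prescribed zeros.} Let the list $(\zeta_j)$ consist of $s_1+\omega,\dots,s_b+\omega$ and two copies of $\omega$. Then $\rho$ is fixed and $\beta=2(\nu+\delta+\omega)b+O(1)$.

For $q>0$, the Laplace transform of $t^{-1/2}\cos(2\sqrt{qt})$ is $\sqrt{\pi/s}\,e^{-q/s}$. Differentiation in $s$ shows that $\sqrt t\,Q(t)\cos(2\sqrt{qt})$ has the transform
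\[
s^{-1/2}\,Q_1(1/s,\,q/s^2)\,e^{-q/s},
\]
where $Q_1$ is a real polynomial without constant term that depends only on $Q$. For $1\le k<n$ consider instead
\[
s^{-1/2}\,Q_1(1/s,\,k^2\beta/s^2)\,B(s)^{k^2}.
\]
This function is analytic in $\re s>0$ and real on the real axis. For each $b$ it is $O(|s|^{-3/2})$ in $\re s\ge\epsilon$. It is therefore the Laplace transform, for $\re s>\epsilon$, of a real continuous function $h_k$ on $[0,\infty)$, given by the Bromwich integral along $\re s=\epsilon$.

On that line, $|B(s)|$ and $|e^{-\beta/s}|$ are both at most $e^{-cb/|s|^2}$ for some $c>0$, by \eqref{bl}. For $|s|\ge2\rho$ we have $\log B(s)=-\beta/s+O(b|s|^{-3})$. Using $|e^v-e^{v'}|\le|v-v'|\max(|e^v|,|e^{v'}|)$, we get
\[
|B(s)^{k^2}-e^{-k^2\beta/s}|\le k^2|B(s)-e^{-\beta/s}|\le C\,b\,|s|^{-3}e^{-cb/|s|^2}.
\]
For $|s|<2\rho$ this bound is immediate. Moreover, $Q_1(1/s,k^2\beta/s^2)\,e^{-cb/(2|s|^2)}$ is bounded on the line, uniformly in $b$. Subtracting the two Bromwich integrals gives
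\begin{equation}\label{chirp}
\begin{split}
\big|h_k(t)-\sqrt t\,Q(t)\cos(2k\sqrt{\beta t})\big|
&\le C\,b\,e^{\epsilon t}\int_{\re s=\epsilon}|s|^{-7/2}e^{-cb/(2|s|^2)}\,|ds|\\
&\le C'\,b^{-1/4}e^{\epsilon t},
\end{split}
\end{equation}
because the integrand is at most a constant times $\min(b^{-7/4},|\im s|^{-7/2})$.

\emph{Step 3: the equivalent distribution.} Put
\[
f(t)=2e^{-\omega t}\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)h_k(t).
\]
By \eqref{floor} and \eqref{chirp}, uniformly in $t\ge0$,
\begin{equation}\label{f}
f(t)=\psi(t)\big(\Phi(2\sqrt{\beta t})-1\big)+O(b^{-1/4})\,a_0(t).
\end{equation}
Since $-1\le\Phi-1\le n$, inequality \eqref{env} gives
\[
a_0+f\ge\big(1-\chi-\epsilon/2-O(b^{-1/4})\big)a_0\ge0
\]
for large $b$. The transform $f^*(s)$ converges for $\re s>-2\epsilon$ and contains the factor $B(s+\omega)$. So it vanishes at $s_1,\dots,s_b$, with multiplicities, and to second order at $0$. Hence
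\[
\tilde a(t)=a(t)+f(t-t_0)\mathbf 1_{\{t>t_0\}}
\]
is a probability density with mean $1/\lambda$. By Theorem \ref{t2}, its distribution $\tilde A$ is equivalent to $A$.

Let $I$ be the interval nearest to $t_*$ on which $\theta=2\sqrt{\beta t}$ runs through $[2\pi j-\epsilon,\,2\pi j+\epsilon]$ for an integer $j$. It lies within $O(b^{-1/2})$ of $t_*$, and $dt=\sqrt{t/\beta}\,d\theta$. By \eqref{env}, $\psi(t_*)\ge(1-2\epsilon)a_0(t_*)$. Thus \eqref{f} yields
\[
2\Delta(G)\ \ge\ \int_If(t)\,dt\ \ge\ \frac{(1-2\epsilon)(m-\epsilon)(2\pi-3\epsilon)-o(1)}{\sqrt\beta}.
\]
Letting first $b\to\infty$ and then $\epsilon\to0$ proves (ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{survey} A. Asanjarani, Y. Nazarathy and P. Taylor. A survey of parameter and state estimation in queues. \emph{Queueing Systems} 97 (2021), 39--80.
\bibitem{bayer} N. Bayer. On the identification of Wiener--Hopf factors. \emph{Queueing Systems} 23 (1996), 293--300.
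\bibitem{cd} L. Chaumont and R. Doney. On distributions determined by their upward, space-time Wiener--Hopf factor. arXiv:1702.00067.
\bibitem{dss} R. G. Douglas, H. S. Shapiro and A. L. Shields. Cyclic vectors and invariant subspaces for the backward shift operator. \emph{Ann. Inst. Fourier} 20 (1970), 37--76.
\bibitem{garnett} J. B. Garnett. \emph{Bounded Analytic Functions}. Springer, 2007.
\bibitem{gelenbe} E. Gelenbe. Random neural networks with negative and positive signals and product form solution. \emph{Neural Computation} 1 (1989), 502--510.
\bibitem{gm} L. Green and B. Melamed. An anti-PASTA result for Markovian systems. \emph{Oper. Res.} 38 (1990), 173--175.
\bibitem{gkb} U. C. Gupta, N. Kumar and F. P. Barbhuiya. A queueing system with batch renewal input and negative arrivals. arXiv:2002.08209.
\bibitem{kr} V. V. Kalashnikov and S. T. Rachev. Characterizations of inverse problems in queueing and their stability. \emph{J. Appl. Probab.} 23 (1986), 459--473.
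\bibitem{kms} D. K\"onig, M. Miyazawa and V. Schmidt. On the identification of Poisson arrivals in queues with coinciding time-stationary and customer-stationary state distributions. \emph{J. Appl. Probab.} 20 (1983), 860--871.
\bibitem{ks} D. K\"onig and V. Schmidt. EPSTA: the coincidence of time-stationary and customer-stationary distributions. \emph{Queueing Systems} 5 (1989), 247--263.
\bibitem{kw} M. Kwa\'snicki. Random walks are determined by their trace on the positive half-line. \emph{Ann. H. Lebesgue} 3 (2020), 1389--1397; arXiv:1902.08481, whose numbering we use.
\bibitem{mw} M. Miyazawa and R. W. Wolff. Further results on ASTA for general stationary processes and related problems. \emph{J. Appl. Probab.} 27 (1990), 792--804.
\bibitem{newman} D. J. Newman. A general M\"untz--Jackson theorem. \emph{Amer. J. Math.} 96 (1974), 340--345.
\bibitem{riedel} M. Riedel. On a characterization problem in the queueing model $GI/G/1$. \emph{Theory Probab. Appl.} 25 (1980), 128--138.
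\bibitem{vaaler} J. D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12 (1985), 183--216.
\bibitem{wolff82} R. W. Wolff. Poisson arrivals see time averages. \emph{Oper. Res.} 30 (1982), 223--231.
\bibitem{wolff90} R. W. Wolff. A note on PASTA and anti-PASTA for continuous-time Markov chains. \emph{Oper. Res.} 38 (1990), 176--177.
\bibitem{yang} W. S. Yang and K. C. Chae. A note on the $GI/M/1$ queue with Poisson negative arrivals. \emph{J. Appl. Probab.} 38 (2001), 1081--1085.
\end{thebibliography}

\end{document}
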